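# Locally Multistep Quadratic Projected Structured Exact Penalty Methods with Skipped Updates for Constrained Nonlinear Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projected structured exact penalty secant methods of Mahdavi-Amiri and Bidabadi converge two-step Q-superlinearly when the initial point and the initial matrix are accurate. We strengthen this result for BFGS, DFP and the convex Broyden family by making one change: the matrix is never updated at two consecutive iterations. Let $d$ be the number of variables minus the number of active constraints. The local unit-step iteration remains two-step Q-superlinear and becomes $(2d+5)$-step Q-quadratic. Its R-order is at least $1+(1-o(1))(\ln d)/(2d)$ as $d\to\infty$, and any positive definite initial matrix is allowed. We assume the usual smoothness, regularity and second order conditions, a null space basis that is Lipschitz at the solution, and update thresholds with a small sum. No additional evaluation or stored vector is needed. Examples show that the term $2d$ in the number of steps is sharp, and that the unmodified methods can have R-order one for every $d\ge2$.

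**Keywords:** Constrained nonlinear least squares; Exact penalty methods; Structured secant updates; Update skipping; Multistep quadratic convergence

## 1. Introduction

We study the constrained nonlinear least squares problem

$$\min\ \phi(x)=\tfrac12F(x)^TF(x)\quad\text{s.t.}\quad c_i(x)=0\ (i\in\mathcal E),\quad c_i(x)\ge0\ (i\in\mathcal I),\tag{1}$$

where $x\in\mathbb R^n$ and $F=(f_1,\dots,f_l)^T$. Write $G=[\nabla f_1,\dots,\nabla f_l]$. For a fixed $\mu>0$, the exact penalty function is

$$\psi(x)=\mu\phi(x)+\sum_{i\in\mathcal E}|c_i(x)|+\sum_{i\in\mathcal I}\max(0,-c_i(x)).\tag{2}$$

Mahdavi-Amiri and Bartels [17] adapted the method of Coleman and Conn [5] to the minimization of (2).

Let $x^*$ be a stationary point of $\psi$. Let $c(x)$ be the vector of the $t$ constraints that vanish at $x^*$, and let $J(x)$ have their gradients as columns. Near $x^*$, the penalty terms of the other constraints add up to a smooth function $\chi$, which is zero if $x^*$ is feasible. Once its $\varepsilon$-active set is correct, the method works with $\psi_\varepsilon=\mu\phi+\chi$.

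Let $[Y(x)\ Z(x)]$ be an orthogonal matrix with $J(x)^TZ(x)=0$, where $Z(x)$ has $d=n-t\ge1$ columns. The projected Hessian of the Lagrangian is approximated by

$$B=A+Q(x),\qquad Q(x)=\mu Z(x)^TG(x)G(x)^TZ(x).$$

The part $Q$ is computed and the part $A$ is obtained by secant updates. With $s_k$ and $q_k$ the tangential and normal components of the $k$th step, an update is allowed only under the criterion of Nocedal and Overton [19],

$$\|q_k\|<\eta_k\|s_k\|,\qquad \eta_k=\frac{\eta}{(k+k_0)^{1+\nu}}.\tag{3}$$

Here $\eta,\nu>0$, and $k_0\ge1$ accounts for iterations made before the local phase.

Mahdavi-Amiri and Bidabadi [18] obtained local two-step Q-superlinear convergence for the structured PSB, DFP and BFGS formulas with an accurate initial matrix. The result was extended to the convex Broyden family in [1]. For unstructured reduced Hessian methods, Byrd and Nocedal [4] allow any positive definite initial matrix by using a line search, and one-step superlinear results appear in [3, 10]. These results do not give an order above one for secant updates.

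Explicit bounds of the form $(C/k)^{k/2}$ are known for classical unconstrained methods [14, 21], and explicit superlinear rates have been obtained under linear equality constraints [15]. Orders above one are known with exact line searches [2], with additional derivative information [11, 22], and for Broyden's nonsymmetric update, which Gay [9] proved to be $2n$-step quadratic on systems of $n$ equations.

Here we keep the steps, the secant pairs and the update formulas of [1, 18], and only limit the number of consecutive updates to some $L<\infty$. Put $e_k=\|x_k-x^*\|$. Suppose that the assumptions of §4 hold, that $\sum_k\eta_k$ is small and that $x_0$ is close to $x^*$. For the convex Broyden family and any positive definite initial matrix, we prove that $e_{k+2}/e_k\to0$ and that, for every integer $p\ge2$,

$$e_{k+N_p}\le C_p\,e_k^{\,p},\qquad N_p=(L+1)(d+4p-7)+p+1.\tag{4}$$

For $L=1$ we have $N_p=2d+9p-13$, and the R-order is at least $1+(1-o(1))(\ln d)/(2d)$. For comparison, the order attained in [11] for $d$ equations is $1+(1+o(1))(\ln d)/d$. Our result does not cover PSB, and we claim no gain in order when $d=1$.

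On a quadratic, an update along a suitable vector from the image of the error matrix enlarges the null space of that matrix. Ji [13] uses this fact to obtain finite termination by transforming the secant directions. Our starting observation is that, after a skipped update, the next step is already such a vector. Skipping has been studied with exact line searches in [16]; here all steps have unit length. To handle nonlinear functions and constraints, we replace the rank of the error matrix by a regularized determinant. No linear independence of the steps is assumed.

The algorithm is stated in §2. In §3 we give the update formulas and the determinant estimate. The convergence results are proved in §4. In §5 we examine their sharpness on examples, and §6 contains our conclusions.

## 2. Exact Penalty Algorithm

As in the local analysis of [18], we consider the phase in which the active set has been identified and unit steps are taken. A subscript $k$ on a function denotes its value at $x_k$.

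**Algorithm 1: Local phase with at most $L$ consecutive updates.**

**Step 0:** Choose $x_0$, a symmetric matrix $A_0$ and an integer $L\ge1$. Set $B_0=A_0+Q(x_0)$ and $k=0$.

**Step 1:** Compute $g_k=Z_k^T\nabla\psi_\varepsilon(x_k)$ and the minimizer $\lambda_k$ of $\|J_k\lambda-\nabla\psi_\varepsilon(x_k)\|$. If $g_k=0$ and $c(x_k)=0$, then stop.

**Step 2:** Set

$$h_k=-Z_kB_k^{-1}g_k,\qquad v_k=-J_k(J_k^TJ_k)^{-1}c(x_k+h_k),\qquad x_{k+1}=x_k+h_k+v_k .$$

**Step 3:** Set $s_k=Z_{k+1}^T(x_{k+1}-x_k)$ and $q_k=Y_{k+1}^T(x_{k+1}-x_k)$.

**Step 4:** If (3) fails, or if $k\ge L$ and an update was made at each of the previous $L$ iterations, then set $A_{k+1}=A_k$ and $B_{k+1}=B_k$. Otherwise update by (6) below.

**Step 5:** Increase $k$ by one and go to Step 1.

**Remarks:** *The choice $L=\infty$ gives the rule of [18, Theorem 5]. A finite $L$ reduces the work, since a skipped update needs neither a new $Q$ nor a new factorization of $B$. If the algorithm stops at $x^*$, we put $x_k=x^*$ from then on, and statements about ratios of errors are void. The decrease of $\psi$ is treated in Corollary 7.*

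We denote by $U$ the set of iterations at which an update is made. Then $B_k=A_k+Q(x_{j(k)})$, where $j(k)-1$ is the last element of $U$ below $k$, and $j(k)=0$ if there is none.

## 3. Structured Secant Update Formulas

The convex Broyden family is given, for $0\le\theta\le1$, by

$$\mathcal U_\theta(B,s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}+\theta\,(s^TBs)\,ww^T,\qquad w=\frac{y}{y^Ts}-\frac{Bs}{s^TBs}.\tag{5}$$

The value $\theta=0$ gives BFGS and $\theta=1$ gives DFP. The secant vector of [17, 18] is

$$y_k=Z_{k+1}^T\big[\mu(G_{k+1}-G_k)F_{k+1}+\nabla\chi(x_{k+1})-\nabla\chi(x_k)+J_k\lambda_k\big].$$

With $y_k^s=y_k+Q(x_{k+1})s_k$ and $B_k^s=A_k+Q(x_{k+1})$, the structured update [1, 7] is

$$B_{k+1}=\mathcal U_{\theta_k}(B_k^s,s_k,y_k^s),\qquad A_{k+1}=B_{k+1}-Q(x_{k+1}),\qquad\theta_k\in[0,1].\tag{6}$$

For a real symmetric $d\times d$ matrix $E$ with eigenvalues $\zeta_1,\dots,\zeta_d$, and for $0<\xi\le1$, define

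$$D_\xi(E)=|\det(E+\mathrm i\xi I)|=\prod_{j=1}^d(\zeta_j^2+\xi^2)^{1/2}\ \ge\ \xi^d .$$

By the spectral theorem,

$$\|(E+\mathrm i\xi I)^{-1}\|\le1/\xi,\qquad\|(E+\mathrm i\xi I)^{-1}E\|\le1.\tag{7}$$

For symmetric $X$, the matrix $(E+\mathrm i\xi I)^{-1}X$ has at most $\operatorname{rank}X$ nonzero eigenvalues. Therefore

$$D_\xi(E+X)\le(1+\|X\|/\xi)^{\operatorname{rank}X}\,D_\xi(E).\tag{8}$$

The next lemma describes an update with exact data when the true Hessian is $I$. Parts (a) and (b) go back to Fletcher [8] and to Griewank and Toint [12]. Part (c) is the estimate behind (4).

**Lemma 1.** *Let $0<m\le1\le M$, and let the symmetric matrix $I+E$ have its spectrum in $[m,M]$. For a unit vector $u$ and $\theta\in[0,1]$, define $E^+$ by $I+E^+=\mathcal U_\theta(I+E,u,u)$. There are $\kappa,C>0$, depending only on $m$ and $M$, such that:*

*(a) $E^+u=0$, and $I+E^+$ has its spectrum in $[m,M]$;*

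*(b) $\|E^+\|_F^2\le\|E\|_F^2-\kappa\|Eu\|^2$;*

*(c) $D_\xi(E^+)\le C\,\xi\,\big(1+\|(E+\mathrm i\xi I)^{-1}u\|\big)\,D_\xi(E)$ for $0<\xi\le1$.*

*Proof.* In an orthonormal basis starting with $u$, formula (5) gives

$$E=\begin{pmatrix}\alpha&b^T\\ b&E'\end{pmatrix},\qquad E^+=\begin{pmatrix}0&0\\0&E'-\sigma bb^T\end{pmatrix},\qquad\sigma=\frac{1-\theta}{\beta},\quad\beta=1+\alpha\in[m,M].\tag{9}$$

Put $E''=E'-bb^T/\beta$.

(a) The matrix $I+E'$ is a principal submatrix of $I+E$, and $(I+E'')^{-1}$ is a principal submatrix of $(I+E)^{-1}$. Hence $I+E'$, $I+E''$ and their convex combinations have spectra in $[m,M]$. The claim follows from (9).

(b) By convexity, it suffices to treat $\theta=1$ and $\theta=0$. For $\theta=1$ the decrease is $\alpha^2+2\|b\|^2\ge\|Eu\|^2$. For $\theta=0$, since $E''\succeq(m-1)I$, the decrease is

$$\alpha^2+2\|b\|^2+\frac{2b^TE''b}{\beta}+\frac{\|b\|^4}{\beta^2}\ \ge\ \Big(\alpha+\frac{\|b\|^2}{\beta}\Big)^2+\frac{2m}{\beta}\|b\|^2 .$$

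As $\|b\|^2/\beta\le(M/m)\|b\|$, the right side is at least a positive multiple of $\alpha^2+\|b\|^2=\|Eu\|^2$.

(c) Put $z=\mathrm i\xi$ and $\rho=u^T(E+zI)^{-1}u$. The Schur complement formulas give

$$\rho=\frac{\det(E'+zI)}{\det(E+zI)},\qquad\frac1\rho=\alpha+z-b^T(E'+zI)^{-1}b .$$

Consequently,

$$\begin{aligned}\det(E^++zI)&=z\det(E'+zI)\big(1-\sigma b^T(E'+zI)^{-1}b\big)\\&=z\det(E+zI)\big[\sigma+(1-\sigma(\alpha+z))\rho\big].\end{aligned}$$

The numbers $\sigma$, $\alpha$ and $z$ are bounded, and $|\rho|\le\|(E+zI)^{-1}u\|$. ∎

## 4. Local Convergence

**Assumptions:**

**(A1)** The functions $f_j$ and $c_i$ are twice continuously differentiable near $x^*$, and $\nabla^2\phi$ and the $\nabla^2c_i$ are Lipschitz at $x^*$.

**(A2)** The matrix $J(x^*)$ has full column rank, and $\nabla\psi_\varepsilon(x^*)=J(x^*)\lambda^*$.

**(A3)** $Z(x)-Z^*=O(\|x-x^*\|)$, where $Z^*=Z(x^*)$.

**(A4)** With $\Phi=\psi_\varepsilon-\lambda^{*T}c$ and $W=\nabla^2\Phi(x^*)$, the matrix $B^*=Z^{*T}WZ^*$ is positive definite.

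A basis satisfying (A3) exists under (A1) and (A2); see [6]. Assumptions (A1) and (A3) imply that $Q$ is Lipschitz at $x^*$, which is the form of the hypothesis in [18].

We put $A^*=B^*-Q(x^*)$ and $r_k=\|c(x_k)\|$. The notation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. In the lemmas, the implied constants may depend on the problem, the stated matrix bounds, $L$ and $p$. They do not depend on $k$, the run or the thresholds.

**Lemma 2.** *Suppose that (A1)–(A4) hold, that $B_k$ lies in a fixed compact set of positive definite matrices, and that $e_k$ is small enough. Then*

$$e_k\asymp\|g_k\|+r_k\asymp\|s_k\|+\|q_k\|,\qquad e_{k+1}\lesssim e_k,\tag{10}$$

$$r_{k+1}\lesssim e_k(r_k+e_k^2)\lesssim e_k^2,\qquad\|q_k\|\lesssim r_k+e_k^2,\qquad r_k\lesssim\|q_k\|+e_k^2,\tag{11}$$

$$s_k=-B_k^{-1}g_k+O(e_k^2),\qquad g_{k+1}=g_k+B^*s_k+O(r_k+e_k^2),\tag{12}$$

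$$y_k^s=B^*s_k+O(r_k+e_k^2).\tag{13}$$

*Proof.* We drop the index $k$ and use a bar for $k+1$. Since $Z^TJ=0$,

$$g=Z^T\nabla\Phi(x)=Z^{*T}W(x-x^*)+O(e^2),\qquad c(x)=J(x^*)^T(x-x^*)+O(e^2).\tag{14}$$

By (A2) and (A4), the two linear parts together form a nonsingular map. Hence $e\asymp\|g\|+r$ at every point near $x^*$.

Next, $\|h\|\asymp\|g\|$ and $c(x+h)=c(x)+O(e^2)$. Thus $\|v\|\lesssim r+e^2$ and $r\lesssim\|v\|+e^2$. Since $h\perp v$, we get $\|\bar x-x\|\asymp e$, which completes (10).

The definition of $v$ gives

$$c(\bar x)=c(x+h)+J^Tv+O(e\|v\|)=O(e\|v\|).$$

By (A3), $\bar Z-Z=O(e)$. Therefore $s=Z^Th+O(e^2)$ and

$$\|q\|=\|(I-\bar Z\bar Z^T)(h+v)\|=\|v\|+O(e^2).$$

This proves (11) and the first part of (12). The second part follows from (14) and $\bar x-x=Z^*s+O(\|q\|+e^2)$.

For (13), write

$$\nabla\Phi(\bar x)-\nabla\Phi(x)=\mu(\bar G-G)\bar F+\mu G(\bar F-F)+\nabla\chi(\bar x)-\nabla\chi(x)-(\bar J-J)\lambda^* .$$

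Since $\lambda-\lambda^*=O(e)$ and $\bar Z^T\bar J=0$, we have $\bar Z^TJ\lambda=-\bar Z^T(\bar J-J)\lambda^*+O(e^2)$. Also, $\mu\bar Z^TG(\bar F-F)=Q(\bar x)s+O(\|q\|+e^2)$. Hence

$$y^s=\bar Z^T\big(\nabla\Phi(\bar x)-\nabla\Phi(x)\big)+O(\|q\|+e^2)=B^*s+O(r+e^2).\qquad∎$$

We now state the main result.

**Theorem 3.** *Suppose that (A1)–(A4) hold. Fix an integer $L\ge1$ and numbers $0<m_0\le1\le M_0$. There is $\sigma_0>0$ such that, for all thresholds (3) with $\sum_k\eta_k\le\sigma_0$, there is $\varepsilon_0>0$ with the following property. If*

$$e_0\le\varepsilon_0,\qquad m_0B^*\preceq A_0+Q(x^*)\preceq M_0B^*,$$

*then, for any $\theta_k\in[0,1]$, Algorithm 1 is well defined, the $B_k$ are bounded and uniformly positive definite, and $x_k\to x^*$. Moreover:*

*(i) For every integer $p\ge2$, the estimate (4) holds for all $k\ge0$, with $C_p$ independent of $k$, $x_0$, $A_0$ and the $\theta_k$.*

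*(ii) $e_{k+2}/e_k\to0$. If the active constraints are affine, or if there are none, then $e_{k+1}/e_k\to0$.*

The numbers $m_0$ and $M_0$ are arbitrary. Thus $A_0=I$ is always allowed, and $A_0=0$ is allowed when $Q(x^*)$ is nonsingular. The condition on the thresholds holds if $\eta$ is small or $k_0$ is large.

For the proof we normalize. Multiply $s_k$ by $(B^*)^{1/2}$, multiply $g_k$ and $y_k^s$ by $(B^*)^{-1/2}$, and multiply $A_k$, $A^*$, $B_k$, $B_k^s$ and $Q$ on both sides by $(B^*)^{-1/2}$. Formula (5) is invariant under this change, and norms change by bounded factors. So we may use (10)–(13) with $B^*=I$. Putting $E_k=A_k-A^*$, we have

$$B_k=I+E_k+O(e_{j(k)}),\qquad B_k^s=I+E_k+O(e_{k+1}).\tag{15}$$

Set $m=m_0/2$ and $M=2M_0$. Call an index $k$ *admissible* if the spectrum of $I+E_k$ lies in $[m,M]$, the spectrum of $B_k$ lies in $[m/2,2M]$, and $e_k,\eta_k\le\varepsilon_1$. Here $\varepsilon_1\le1$ is a constant small enough for Lemma 2 and the next lemma. For $k\in U$, let $u_k=s_k/\|s_k\|$, and let $E_k^+$ be the matrix of Lemma 1 formed from $E_k$, $u_k$ and $\theta_k$.

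**Lemma 4.** *If $k\in U$ is admissible, then the update is well defined and*

$$E_{k+1}=E_k^++X_k+O(e_k),\qquad\operatorname{rank}X_k\le3,\qquad\|X_k\|\lesssim\frac{r_k}{e_k}+e_k\lesssim\eta_k+e_k,$$

*where $X_k$ is symmetric.*

*Proof.* By (3), (10) and (11), we have $\|s_k\|\asymp e_k$ and $r_k\lesssim(\eta_k+e_k)e_k$. By (13), $y_k^s/\|s_k\|=u_k+\delta$ with $\|\delta\|\lesssim r_k/e_k+e_k$.

The map (5) is unchanged when $s$ and $y$ are scaled by the same factor. It is also uniformly Lipschitz near the compact set of triples $(B,u,u)$ with $\|u\|=1$ and $mI\preceq B\preceq MI$. Hence (6) and (15) give the assertion with

$$X_k=\mathcal U_{\theta_k}(I+E_k,u_k,u_k+\delta)-\mathcal U_{\theta_k}(I+E_k,u_k,u_k).$$

The range of $X_k$ lies in the span of $u_k$, $\delta$ and $E_ku_k$. ∎

**Lemma 5.** *Let $p\ge2$ and $N=N_p$. There is $\gamma_p\in(0,1]$ such that, if the indices $K,\dots,K+N-1$ are admissible and $e_K\le\gamma_p\eta_{K+N}$, then $e_{K+N}\lesssim e_K^{\,p}$.*

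*Proof.* Put $\xi=e_K$. We may assume that $e_k>0$ for $K\le k\le K+N$. By (10), $e_k\lesssim\xi$ in this range.

Call a step $k\in[K,K+N-1]$ *fast* if $e_{k+1}\le\xi e_k$, and let $a$ be the number of fast steps. All ratios $e_{k+1}/e_k$ are bounded, so $e_{K+N}\lesssim\xi^{1+a}$. We may therefore assume that $a\le p-2$.

*Clean indices.* Call $k\in[K+2,K+N-1]$ *clean* if step $k-1$ is not fast. Applying (11) twice gives $r_k\lesssim\xi^2e_{k-1}$ for $k\ge K+2$. If $k$ is clean, then $\xi e_{k-1}<e_k$. For small $\gamma_p$ it follows that

$$r_k+e_k^2\lesssim\xi e_k,\qquad\|s_k\|\asymp e_k,\qquad\|q_k\|\lesssim\xi\|s_k\|.\tag{16}$$

Since $\xi\le\gamma_p\eta_k$, we can choose $\gamma_p$ so that (3) holds at every clean index.

*Counting useful updates.* Call $k$ *regular* if $k-1$ and $k$ are clean and $k-1\notin U$. By Step 4, every regular index belongs to $U$. Let $R$ be the number of regular indices.

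There are at least $N-2-a$ clean indices, and they form at most $a+1$ runs of consecutive integers. Among any $L+1$ consecutive indices, at least one is outside $U$. So a run of length $\Lambda$ contains at least

$$\Big\lfloor\frac{\Lambda-1}{L+1}\Big\rfloor\ge\frac{\Lambda}{L+1}-1$$

regular indices. Using the value of $N$ and $a\le p-2$, we get

$$R\ge\frac{N-2-a}{L+1}-a-1>d+4p-8-a .$$

As $R$ is an integer,

$$R\ge d+4p-7-a.\tag{17}$$

*The determinant.* Put $D_k=D_\xi(E_k)$ if $U$ meets $[K,k-1]$, and $D_k=1$ otherwise. Then $\xi^d\le D_k\lesssim1$. We claim that, for $K+2\le k\le K+N-1$,

$$\frac{D_{k+1}}{D_k}\lesssim\begin{cases}\xi^{-3}&\text{always},\\ 1&\text{if $k$ is clean},\\ \xi\,e_{k-1}/e_k&\text{if $k$ is regular}.\end{cases}\tag{18}$$

If $k\notin U$, the ratio is one and $k$ is not regular. Let $k\in U$. By Lemma 4 and (8), $D_{k+1}\lesssim\xi^{-3}D_\xi(E_k^+)$. If $k$ is clean, then $\|X_k\|\lesssim\xi$ by (16), and so $D_{k+1}\lesssim D_\xi(E_k^+)$.

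Suppose first that $k$ is the first update in the window. Then $D_k=1$, and $D_\xi(E_k^+)\lesssim\xi$ because $E_k^+$ is singular and bounded. Since $e_k\lesssim e_{k-1}$, all three bounds follow.

Otherwise $D_k=D_\xi(E_k)$. Lemma 1(c) and (7) give $D_\xi(E_k^+)\lesssim D_k$, which proves the first two bounds. For the third, let $k$ be regular and write $E=E_k$. No update was made at $k-1$, and $j(k)>K$. Thus (15) gives $B_{k-1}=B_k=I+E+O(\xi)$. Using (12) and (16) at $k-1$ and $k$, we obtain

$$g_k=E(I+E)^{-1}g_{k-1}+O(\xi e_{k-1}),\qquad s_k=-E(I+E)^{-2}g_{k-1}+O(\xi e_{k-1}).$$

By (7), $\|(E+\mathrm i\xi I)^{-1}s_k\|\lesssim e_{k-1}$. Since $\|s_k\|\asymp e_k\lesssim e_{k-1}$, it follows that

$$1+\|(E+\mathrm i\xi I)^{-1}u_k\|\lesssim e_{k-1}/e_k .$$

Lemma 1(c) now gives the third bound.

*Conclusion.* At most $a$ indices in (18) are not clean. Multiplying the bounds gives

$$\xi^d\le D_{K+N}\lesssim\xi^{R-3a}\prod_{k\text{ regular}}\frac{e_{k-1}}{e_k}.$$

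If $k$ is regular, then step $k-1$ is not fast. These steps and the fast steps thus contribute distinct factors to $e_{K+N}/e_K$. Therefore

$$e_{K+N}\lesssim\xi^{1+a}\prod_{k\text{ regular}}\frac{e_k}{e_{k-1}}\lesssim\xi^{1+R-2a-d}.$$

By (17), the exponent is at least $4p-6-3a\ge p$. ∎

*Proof of Theorem 3.* Let $C_1\ge1$ satisfy $e_{k+1}\le C_1e_k$ at admissible indices, and put $C_0=(2C_1)^{N_2}$. We show by induction that every index $k$ is admissible and that

$$e_k\le C_0\,2^{-k}e_0.\tag{19}$$

This holds at $k=0$ for small $\sigma_0$ and $\varepsilon_0$. Suppose that it holds below $k$.

If $k<N_2$, then (19) follows from $e_k\le C_1^ke_0$. Otherwise put $K=k-N_2$. The thresholds decrease only polynomially, so a small $\varepsilon_0$ ensures $C_02^{-K}e_0\le\gamma_2\eta_{K+N_2}$ for all $K$. Lemma 5 then gives $e_k\lesssim e_K^2$. For small $\varepsilon_0$ this yields $e_k\le2^{-N_2}e_K$, and (19) follows.

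By Lemmas 1(a) and 4, the spectrum of $I+E_k$ lies within distance

$$O\Big(\sum_{j<k}(\eta_j+e_j)\Big)=O(\sigma_0+\varepsilon_0)$$

of $[m_0,M_0]$. By (15) and (19), so does the spectrum of $B_k$. The implied constants are independent of $k$ and of the thresholds. Choosing first $\sigma_0$ and then $\varepsilon_0$ small completes the induction.

(i) By (19), the hypothesis $e_K\le\gamma_p\eta_{K+N_p}$ of Lemma 5 holds for all $K\ge K_p$, with $K_p$ independent of the run. If it fails at some $K<K_p$, then $e_K>\gamma_p\eta_{K_p+N_p}$. In that case, $e_{K+N_p}\le C_1^{N_p}e_K$ gives (4) with a larger constant.

(ii) For $k\in U$, Lemmas 1(b) and 4 give

$$\|E_{k+1}\|_F^2\le\|E_k\|_F^2-\kappa\|E_ku_k\|^2+O(\eta_k+e_k).$$

Since $E_{k+1}=E_k$ for $k\notin U$, we get $\sum_{k\in U}\|E_ku_k\|^2<\infty$. By (12), $g_{k+1}=(I-B_k)s_k+O(r_k+e_k^2)$. Together with (10), (11) and (15), this gives

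$$\frac{e_{k+1}}{e_k}\lesssim\|E_ku_k\|+e_{j(k)}+\eta_k+e_k\qquad(k\in U).\tag{20}$$

The right side tends to zero along $U$, because $j(k)\to\infty$ along $U$.

If neither $k$ nor $k+1$ belongs to $U$, then (3) fails at $k+1$. By (10), (11) and (19),

$$e_{k+1}\lesssim\|q_{k+1}\|/\eta_{k+1}\lesssim e_k^2/\eta_{k+1}=o(e_k).$$

So the smaller of $e_{k+1}/e_k$ and $e_{k+2}/e_{k+1}$ tends to zero. Both ratios are bounded, and hence $e_{k+2}/e_k\to0$.

Finally, suppose that the active constraints are affine. Then $r_k=0$ and $q_k=0$ for $k\ge1$. Thus $k-1\notin U$ implies $k\in U$ and $B_k=B_{k-1}$. For such $k\ge2$, let $T=I-B_k^{-1}$. By (12),

$$g_k=Tg_{k-1}+O(e_{k-1}^2),\qquad g_{k+1}=Tg_k+O(e_k^2).$$

Since $T$ is symmetric, $\|g_k\|^2=g_{k+1}^Tg_{k-1}+O(e_ke_{k-1}^2)$. As $\|g_k\|\asymp e_k$, we obtain

$$e_k/e_{k-1}\lesssim e_{k+1}/e_k+e_{k-1}.$$

By (20), the ratios at skipped updates also tend to zero. ∎

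**Corollary 6.** *Under the hypotheses of Theorem 3, the R-order of $\{x_k\}$ is at least*

$$\tau=\max_{p\ge2}p^{1/N_p}>1 .$$

*For fixed $L$ and $d\to\infty$,*

$$\tau\ge1+(1-o(1))\frac{\ln d}{(L+1)d}.$$

*For $L=1$, the convergence is $(2d+5)$-step Q-quadratic.*

*Proof.* The numbers $\tilde e_k=C_p^{1/(p-1)}e_k$ satisfy $\tilde e_{k+N_p}\le\tilde e_k^{\,p}$ and are eventually below $1/2$. Hence $e_k\le\exp(-\gamma p^{k/N_p})$ for some $\gamma>0$ and all large $k$.

For $p=\lceil d/\ln d\rceil$, we have $N_p=(1+o(1))(L+1)d$ and $\ln p=(1-o(1))\ln d$. Now use $p^{1/N_p}\ge1+(\ln p)/N_p$. The last assertion is (4) with $p=2$. ∎

For an arbitrary initial matrix, early unit steps need not decrease $\psi$. The next result shows that every step does when $m_0>1/2$ and the multipliers are strictly within their bounds. The condition on $m_0$ covers accurate initial matrices and all overestimates.

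**Corollary 7.** *In Theorem 3, suppose also that $m_0>1/2$, that $|\lambda_i^*|<1$ for the active equalities, and that $0<\lambda_i^*<1$ for the active inequalities. Then $\sigma_0$ and $\varepsilon_0$ can be chosen so that, for some $\gamma>0$ and all $k$,*

$$\psi(x_k)-\psi(x_{k+1})\ge\gamma\,(\|g_k\|^2+r_k).$$

*Proof.* We use the original coordinates. The bounds on the multipliers give $\psi(x)-\Phi(x)\asymp\|c(x)\|$ near $x^*$. Put $w=-B_k^{-1}g_k$. Since $\|v_k\|\lesssim r_k+e_k^2$, Taylor's formula gives

$$\Phi(x_k)-\Phi(x_{k+1})=w^T\big(B_k-\tfrac12B^*\big)w+O(e_kr_k+e_k^3).$$

By the spectral bound in the proof of Theorem 3, the matrices $B_k-\frac12B^*$ are uniformly positive definite for small $\sigma_0$ and $\varepsilon_0$. By (10) and (11), both the remainder and $r_{k+1}$ are $O(e_k)(\|g_k\|^2+r_k)$. The result follows for small $\varepsilon_0$. ∎

## 5. Examples

Consider the unconstrained problem with $F(x)=x\in\mathbb R^d$, $\mu=1$ and $Z=I$. Here $x^*=0$, $Q=B^*=I$, $A^*=0$ and $y_k^s=s_k$, and (3) holds for every nonzero step. Let $A_0$ be diagonal with distinct positive entries, which may be arbitrarily small.

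Part (ii) below concerns the two-dimensional unit-step iteration studied by Powell [20]. We include it to show that the change in Step 4 is needed.

**Theorem 8.** *For this problem and any $\theta_k\in[0,1]$, the following hold.*

*(i) If $L<\infty$ and no component of $x_0$ is zero, then the first index with $x_k=0$ is $k=(L+1)(d-1)+2$.*

*(ii) If $L=\infty$, $d\ge2$ and exactly two components of $x_0$ are nonzero, then $e_k\ge\exp(-Ck^2)$ for some $C$ and all $k\ge1$.*

*Proof.* We have $E_k=A_k$, each update is exactly (9), and

$$x_{k+1}=-E_ks_k,\qquad s_{k+1}=B_{k+1}^{-1}E_ks_k.\tag{21}$$

If $E\succeq0$ in (9), then $bb^T\preceq\alpha E'$, and so

$$\frac{E'}{1+\alpha}\preceq E'-\sigma bb^T\preceq E'.\tag{22}$$

Thus every $E_k$ is positive semidefinite, and at an update

$$\ker E_{k+1}=\operatorname{span}\{s_k\}\oplus(\ker E_k\cap s_k^\perp).\tag{23}$$

(i) Let $\mathcal K_k=\operatorname{span}\{E_k^js_k:j\ge0\}$. We claim that $\operatorname{range}E_k\subseteq\mathcal K_k$. Initially $\mathcal K_0=\mathbb R^d$. At a skipped update, (21) gives $\mathcal K_{k+1}=E_k\mathcal K_k=\operatorname{range}E_k$.

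At an update, let $V=\mathcal K_k\cap u_k^\perp$, and regard $b$ as a vector of $V$. Both $E_k$ and $E_{k+1}$ vanish on $\mathcal K_k^\perp$, so $\operatorname{range}E_{k+1}\subseteq V$. The range of $E_k-E_{k+1}$ lies in $\operatorname{span}\{u_k,b\}$. Hence $u_k$ and the vectors $E_{k+1}^jb$ span an $E_k$-invariant space, and so the vectors $E_{k+1}^jb$ span $V$. Since $s_{k+1}=\|s_k\|(\alpha u_k+B_{k+1}^{-1}b)$, we get

$$\mathcal K_{k+1}\supseteq E_{k+1}V=\operatorname{range}E_{k+1}.$$

This proves the claim. It follows that $E_ks_k=0$ only if $E_k=0$. By (21), $x_{k+1}=0$ exactly when $E_k=0$.

The first update raises the nullity of $E_k$ from zero to one. After a skipped update, $s_k\in\operatorname{range}E_k$, so by (23) the update at $k$ raises the nullity by one. After an update at $k-1$, we have $s_{k-1}\in\ker E_k$ and

$$s_{k-1}^Ts_k=s_{k-1}^TE_{k-1}s_{k-1}>0 .$$

In this case an update at $k$ leaves the nullity unchanged.

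So the nullity increases exactly at iterations $0,\ L+1,\ 2(L+1),\dots$. The first zero matrix is $E_{(L+1)(d-1)+1}$, which proves (i).

(ii) The iteration stays in a coordinate plane, so we may take $d=2$. By the preceding argument, for $k\ge1$ the matrix $E_k$ has null vector $s_{k-1}$ and one positive eigenvalue $\zeta_k$. Also, the angle $\omega_k$ between $s_{k-1}$ and $s_k$ lies in $(0,\pi/2)$. In (9) we have

$$\alpha=\zeta_k\sin^2\omega_k,\qquad|b|=\zeta_k\sin\omega_k\cos\omega_k,\qquad E'=\zeta_k\cos^2\omega_k .$$

By (21) and (22),

$$\frac{\zeta_k\cos^2\omega_k}{1+\zeta_k}\le\zeta_{k+1}\le\zeta_k\cos^2\omega_k,\qquad\tan\omega_k\,\tan\omega_{k+1}=\frac1{1+\zeta_{k+1}}.$$

Hence one of $\cos^2\omega_k$ and $\cos^2\omega_{k+1}$ is at most $(1+\zeta_1)/(2+\zeta_1)$, and so $\sum_k\zeta_k<\infty$. Since

$$|\ln\tan\omega_{k+1}|\le|\ln\tan\omega_k|+\zeta_{k+1},$$

the angles stay away from $0$ and $\pi/2$. Therefore

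$$\|s_{k+1}\|/\|s_k\|\ge\zeta_k\sin^2\omega_k\ge\gamma^k$$

for some $\gamma>0$. Multiplying these inequalities and using $e_k=\|B_ks_k\|\ge\|s_k\|$ proves (ii). ∎

In (i), scaling $x_0$ scales the whole run. Consequently, no estimate $e_N\le Ce_0^{\,p}$ with $p>1$ can hold for all nearby starting points when $N<(L+1)(d-1)+2$. The leading term $(L+1)d$ in (4) is therefore sharp. For $L=1$, the least number of steps that guarantees such a quadratic estimate lies between $2d$ and $2d+5$.

By (ii), for every $d\ge2$, the unmodified convex Broyden methods have runs of R-order one from arbitrarily accurate initial data.

## 6. Conclusions

Under (A1)–(A4), with thresholds of small sum, a bound on the number of consecutive updates makes the local projected structured BFGS, DFP and convex Broyden iterations multistep quadratic. Two-step Q-superlinear convergence is retained, and the initial matrix need only be positive definite. The number of steps depends on the problem only through $d=n-t$, and its leading term is sharp. We have not determined the exact worst-case R-order. The PSB formula is not covered, because the normalization $B^*=I$ uses the invariance of the Broyden family.
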